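\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[square]{natbib}

\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\R}{\mathbb{R}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Assumption}{Assumption}
\DeclareMathOperator*{\argmin}{argmin}
\allowdisplaybreaks

\title{A Note on the Price of the Previous-Step Inexact Condition\\ in Adaptive Cubic Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{Wang2018} showed that cubic regularization keeps its $K^{-2/3}$ gradient rate after $K$ iterations when the derivative errors are bounded in terms of the previous step. Their regularization parameter is fixed and depends on the Lipschitz constant of the Hessian. This note determines how far the result extends to the adaptive method, which tunes the parameter by a ratio test. If the parameter is never decreased, as the classical theory allows, then worst-case errors in three variables slow the rate to $K^{-7/11}$ with inexact Hessians and to $K^{-8/13}$ with inexact gradients. If it is divided by a constant once every $T\leqslant K$ very successful iterations, the rates are $T^{1/33}K^{-2/3}$ and $T^{2/39}K^{-2/3}$. We prove matching upper bounds for the best trial point, for both the gradient and the smallest Hessian eigenvalue. In particular, the choice $T=1$ attains the rate of the exact method without knowing the Lipschitz constant. The results concern objectives that are bounded below with Lipschitz Hessian, exact function values and exactly solved subproblems. The upper bounds also require a floor on the parameter proportional to the error constants.
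\end{abstract}

\section{Introduction}
Consider the minimization of a nonconvex function $f:\R^d\to\R$ whose Hessian is $L$-Lipschitz. Given approximations $g_k$ and $H_k$ of the gradient and Hessian at $x_k$, cubic regularization (CR) computes
\begin{align}\label{step}
 s_{k+1}\in\argmin_{s\in\R^d}\ m_k(s),\qquad m_k(s)\triangleq g_k^\top s+\frac12 s^\top H_ks+\frac{M_k}{6}\norm{s}^3,
\end{align}
and moves to $y_{k+1}\triangleq x_k+s_{k+1}$. With exact derivatives and $M_k=L$, the first $K$ iterations produce a point with gradient norm $O(K^{-2/3})$ and Hessian $\succcurlyeq-O(K^{-1/3})I$ \citep{NP2006}.

Since $L$ is rarely known, \citet{CGT2011a,CGT2011b} treat $y_{k+1}$ as a \emph{trial point} and adjust $M_k$ according to the ratio
\begin{align*}
 \rho_k\triangleq\frac{f(x_k)-f(y_{k+1})}{-m_k(s_{k+1})}\qquad(\text{we set }\rho_k\triangleq1\text{ if }s_{k+1}=0).
\end{align*}
We study the following form of their adaptive method (ARC). Fix $M_0>0$, $\gamma>1$, $0<\eta_1\leqslant\eta_2<1$ and a period $T\in\{1,2,\dots\}\cup\{\infty\}$. Iteration $k$ is \emph{accepted} if $\rho_k\geqslant\eta_1$, and then $x_{k+1}=y_{k+1}$. Otherwise it is \emph{rejected}, and $x_{k+1}=x_k$. It is \emph{very successful} if $\rho_k\geqslant\eta_2$. The parameter is updated by
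\begin{align}\label{update}
 \text{(ARC):}\quad M_{k+1}=\begin{cases}
 \gamma M_k&\text{after a rejection},\\
 \max\{M_0,M_k/\gamma\}&\text{after the $T$-th, $2T$-th, \dots\ very successful iteration},\\
 M_k&\text{otherwise}.
 \end{cases}
\end{align}
The choice $T=1$ is the usual two-sided rule, and $T=\infty$ is plain backtracking.

The classical analysis assumes a Hessian error of order $\norm{s_{k+1}}$ \citep{CGT2011b} and a gradient error of order $\norm{s_{k+1}}^2$ \citep{KL2017}. These conditions keep $M_k$ bounded, so the value of $T$ does not affect the rate. However, they refer to a step that has not yet been computed. In their experiments, \citet{KL2017} therefore used the previous step instead:
\begin{align}\label{lag}
 \norm{H_k-\nabla^2f(x_k)}\leqslant\alpha\norm{s_k},\qquad\norm{g_k-\nabla f(x_k)}\leqslant\beta\norm{s_k}^2.
\end{align}
\citet{Wang2018} proved that \eqref{lag} preserves the rates of exact CR when every step is accepted and $M_k\equiv M>\frac23L+8\alpha+8\beta$. Their proof tolerates individual steps that increase $f$ and controls only the total decrease. The ratio test rejects such steps and raises $M_k$, so the proof does not cover ARC, which is the method where the issue arose.

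This note finds the worst-case rates of ARC under \eqref{lag}, up to constant factors, jointly in $K$ and $T$. They are listed in Table~\ref{table}. The condition \eqref{lag} costs nothing in the order of the rate if $T$ is bounded, and it costs a power of $\min\{T,K\}$ in general. For instance, backtracking needs order $\epsilon^{-11/7}$ or $\epsilon^{-13/8}$ iterations, rather than $\epsilon^{-3/2}$, to reach gradient norm $\epsilon$. This happens even when $M_0$ is large enough for the theorem of \citet{Wang2018}, so that accepting every step would have been faster.

\begin{table}[h]
\centering
\begin{tabular}{llcc}
\toprule
Period & Errors & $\norm{\nabla f}$ & $-\lambda_{\min}(\nabla^2f)$\\
\midrule
$T=1$ & any $\alpha,\beta$ & $K^{-2/3}$ & $K^{-1/3}$\\
$T\leqslant K$ & $\alpha>0=\beta$ & $T^{1/33}K^{-2/3}$ & $T^{2/33}K^{-1/3}$\\
$T\leqslant K$ & $\beta>0$ & $T^{2/39}K^{-2/3}$ & $T^{4/39}K^{-1/3}$\\
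$T=\infty$ & $\alpha>0=\beta$ & $K^{-7/11}$ & $K^{-3/11}$\\
$T=\infty$ & $\beta>0$ & $K^{-8/13}$ & $K^{-3/13}$\\
\bottomrule
\end{tabular}
\caption{Worst-case rates for the best of the first $K$ trial points. The lower bounds hold for every $M_0>0$. The upper bounds assume $M_0\geqslant25\gamma^2(\alpha+\beta)$.}\label{table}
\end{table}

The closest later work is that of \citet{GJT2025}, who obtain the first-order complexity $O(\epsilon^{-3/2})$ without knowing $L$, with expected errors bounded by several past steps; see also \citet{CJW2025}. The method of \citet{GJT2025} has no ratio test. It accepts every step and increases the parameter according to the step lengths. \citet{BGM2018} keep the ratio test, but for short steps they tie the Hessian error to the gradient norm, which restores a bound in terms of $\norm{s_{k+1}}$. \citet{Xu2017} keep it with a fixed tolerance determined by the target accuracy. We know of no earlier upper bound for ARC under \eqref{lag} alone, and of no example showing that \eqref{lag} changes its rate.

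Our examples use the approach of \citet{CGT2010}, which prescribes derivatives along the iterates and then interpolates. Our upper bound uses the idea of \citet{Wang2018} of charging an error to an earlier iteration. Here a failed test has to be charged to a whole stretch of earlier iterations.

\textbf{Notation:} $\norm{\cdot}$ is the Euclidean norm of a vector or the spectral norm of a matrix, $\lambda_{\min}$ is the smallest eigenvalue, and $e_1,e_2$ are the first two coordinate vectors. We write
\[
 r_k\triangleq\norm{s_k},\qquad\lambda_k\triangleq\tfrac12M_kr_{k+1},\qquad B_k\triangleq H_k+\lambda_kI .
\]
The relation $a\lesssim b$ means $a\leqslant Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Constants $c,C>0$ may depend on $L,\alpha,\beta,\gamma,\eta_1,\eta_2,M_0,r_0$ and the bound $\Delta$ below. They never depend on $T$, $K$, $d$ or the iteration index.

\section{Main Result}
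We work under the assumptions of \citet{Wang2018}.

\begin{Assumption}\label{A1}
The function $f$ is twice continuously differentiable, $\nabla^2f$ is $L$-Lipschitz, and $f(x_0)-\inf f\leqslant\Delta$, where $L,\Delta>0$.
\end{Assumption}

\begin{Assumption}\label{A2}
The matrices $H_k$ are symmetric, and \eqref{lag} holds for all $k\geqslant0$ with constants $\alpha,\beta\geqslant0$, not both zero. Here $s_k$ is the previous trial step, whether or not it was accepted, and $s_0$ is a given vector.
\end{Assumption}

All rows of Table~\ref{table} can be written in terms of
\begin{align*}
 q\triangleq\begin{cases}1&\text{if }\beta=0,\\ 1/2&\text{if }\beta>0,\end{cases}\qquad
 \nu\triangleq2+9q,\qquad\mu\triangleq\min\{T,K\}^{1/\nu}.
\end{align*}

\begin{Theorem}[Lower bound]\label{lower}
Fix any $L,\Delta,\alpha,\beta,\gamma,\eta_1,\eta_2,M_0$ as above. There is $c>0$ with the following property. For every $T$ and every $K\geqslant1$, there are $f:\R^3\to\R$, a point $x_0$ and approximations $g_k,H_k$ satisfying Assumptions~\ref{A1} and~\ref{A2}, such that every point $x\in\{x_0,y_1,\dots,y_K\}$ of the ARC run obeys
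\begin{align*}
 \norm{\nabla f(x)}\geqslant\frac{c\,\mu^{1/3}}{K^{2/3}}\quad\text{and}\quad\lambda_{\min}(\nabla^2f(x))\leqslant-\frac{c\,\mu^{2/3}}{K^{1/3}}.
\end{align*}
Moreover, $f$, $\nabla f$ and $\nabla^2f$ are bounded on $\R^3$ uniformly in $T$ and $K$, and each of the first $K$ subproblems has a unique global minimizer.
\end{Theorem}

\begin{Theorem}[Upper bound]\label{upper}
Let Assumptions~\ref{A1} and~\ref{A2} hold in any dimension, and let $M_0\geqslant25\gamma^2(\alpha+\beta)$. For every $T$ and every $K\geqslant1$, some trial point $\tilde x\in\{y_1,\dots,y_K\}$ of ARC satisfies
\begin{align*}
 \norm{\nabla f(\tilde x)}\leqslant\frac{C\mu^{1/3}}{K^{2/3}}\quad\text{and}\quad\nabla^2f(\tilde x)\succcurlyeq-\frac{C\mu^{2/3}}{K^{1/3}}I.
\end{align*}
\end{Theorem}

The condition on $M_0$ involves only quantities chosen by the user. All periods $T\geqslant K$ give the same first $K$ trial points, so in both proofs we assume $T\leqslant K$. Then $T=\mu^\nu$.

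We use two known facts. The first is the Taylor bound of \citet[Lemma 1]{NP2006}: the second-order Taylor polynomial of $f$ at $x$ approximates $f(y)$ within $\frac L6\norm{y-x}^3$, and its gradient approximates $\nabla f(y)$ within $\frac L2\norm{y-x}^2$. The second describes the solutions of \eqref{step}.

\begin{Lemma}[\citealp{CGT2011a}, Theorem 3.1]\label{opt}
A vector $s_{k+1}$ minimizes $m_k$ globally if and only if $B_ks_{k+1}=-g_k$ and $B_k\succcurlyeq0$. If in addition $B_k\succ0$, the minimizer is unique.
\end{Lemma}

Substituting $g_k=-B_ks_{k+1}$ into $m_k$ gives
\begin{align}\label{pred}
 -m_k(s_{k+1})=\frac12b_k+\frac{M_k}{12}r_{k+1}^3,\qquad\text{where }\ b_k\triangleq s_{k+1}^\top B_ks_{k+1}\in\big[0,\norm{g_k}r_{k+1}\big].
\end{align}

The iterates of our example climb a staircase in a plane. The next lemma builds a function from data on such a path.

\begin{Lemma}\label{whitney}
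Let $z_0,\dots,z_m\in\R^2$ be distinct points, each of whose coordinates is nondecreasing in the index. Let $P_0,\dots,P_m$ be polynomials of degree at most two such that, for all $i$ and $n=0,1,2$,
\[
 \norm{\nabla^nP_i(z_i)}\leqslant A,\qquad\norm{\nabla^n(P_{i+1}-P_i)(z_{i+1})}\leqslant A\norm{z_{i+1}-z_i}^{3-n}.
\]
Then some $F\in C^2(\R^2)$ has second-order Taylor polynomial $P_i$ at each $z_i$, and $|F|$, $\norm{\nabla F}$, $\norm{\nabla^2F}$ and the Lipschitz constant of $\nabla^2F$ are at most an absolute constant times $A$.
\end{Lemma}

\begin{proof}[Proof of Lemma~\ref{whitney}]
Whitney's extension theorem \citep[Chapter VI, Theorem 4]{Stein1970} gives this conclusion for any finite set of points, provided that the second inequality holds for all ordered pairs of points. We verify it with $A$ multiplied by an absolute constant.

Fix $a<b$, and let $\delta_i=\norm{z_{i+1}-z_i}$ and $D=\sum_{a\leqslant i<b}\delta_i$. Monotonicity of the coordinates gives $D\leqslant\sqrt2\norm{z_b-z_a}$. For $z\in\{z_a,z_b\}$ and $a\leqslant i<b$, expanding $P_{i+1}-P_i$ around $z_{i+1}$ gives $\norm{\nabla^n(P_{i+1}-P_i)(z)}\leqslant3A\delta_iD^{2-n}$. Summing over $i$ yields $\norm{\nabla^n(P_b-P_a)(z)}\leqslant3AD^{3-n}$.
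\end{proof}

The idea of the example is as follows. When the parameter $M$ is large, the errors in \eqref{lag} compete with the cubic term only if the step length shrinks by a factor $M^{-q}$. Near a minimizer along a line, quadratic convergence produces this ratio after a step of length about $M^{-1-q}$. One error then makes the method land exactly on that minimizer. A second error produces a rejected step of length about $M^{-1-3q}$ in a perpendicular, almost flat direction. Later steps of this length decrease $f$ by only about $M\cdot M^{-3-9q}=M^{-\nu}$.

\begin{proof}[Proof of Theorem~\ref{lower}]
\emph{Step 1: reductions.} In this proof, $C$ and $\bar N$ denote large constants that depend only on $\gamma,\eta_1,\eta_2$. We assume $M_0\geqslant\bar N$ and construct an example in which $|f|$, $\norm{\nabla f}$, $\norm{\nabla^2f}$ and the Lipschitz constant of $\nabla^2f$ are at most $C$. If $q=1$, its gradients are exact and its Hessian errors are at most $r_k$. If $q=1/2$, its Hessians are exact and its gradient errors are at most $r_k^2$.

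This suffices. Multiplying $f,g_k,H_k,M_k$ by a number $\varepsilon>0$ leaves the steps and ratios unchanged. For general parameters we take the example for $M_0/\varepsilon$ and multiply it by $\varepsilon$, where $\varepsilon$ is small and independent of $T$ and $K$.

We start at $x_0=0$, and the function has the form
\begin{align}\label{form}
 f(z,z')=F(z)+\sigma^3\cos(z'/\sigma),\qquad z\in\R^2,\quad z'\in\R,\quad0<\sigma\leqslant1.
\end{align}
All trial points will lie in the plane $z'=0$, where $\lambda_{\min}(\nabla^2f)\leqslant-\sigma$.

Suppose first that $T<M_0^\nu$, so that $\mu<M_0$. Let $\sigma=K^{-1/3}$ and $r=\sigma\sqrt{2/M_0}$. Apply Lemma~\ref{whitney} to the points $ire_1$, $0\leqslant i\leqslant K$, with $P_i(z)=-\sigma^2e_1^\top z$. The values are bounded because $K\sigma^2r\leqslant1$. Since $M_0r/2>\sigma$, Lemma~\ref{opt} shows that ARC with exact derivatives takes the step $re_1$ in each iteration, with $\rho_k\geqslant1$ and $M_k=M_0$. The gradient norm is $K^{-2/3}$ at all these points, which proves this case. From now on, $T\geqslant M_0^\nu$.

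\emph{Step 2: a one-dimensional profile.} Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1/2,\infty)$. For $N\geqslant\bar N$, define
\begin{align*}
 \ell_i=2N^{-1-iq}\ \ (i=1,2,3),\qquad\theta=\frac{\eta_1}{16}N\ell_3^2=\frac{\eta_1}{4}N^{-1-6q},\qquad p(\xi)=(1-\chi(\xi))\theta+\chi(\xi)(1-\xi).
\end{align*}
Then $\ell_2=N\ell_1^2/2$, $\theta\leqslant\ell_2^2$, and $\sqrt{\theta/N}\leqslant\ell_i\leqslant1/4$. Also, $|p'|$ and $|p''|$ are bounded by an absolute constant, which we may take to be less than $\bar N$. Finally, $0<p\leqslant1$ on $(-\infty,1)$, and $p\geqslant\theta$ on $(-\infty,1-\ell_2]$.

Consider exact CR with parameter $N$ on a univariate function with derivative $-p$. It maps $\xi<1$ to $\Phi(\xi)=\xi+r$, where $r$ is the positive root of
\[
 p(\xi)+p'(\xi)r=Nr^2/2.
\]
The map $\Phi$ is continuous, and $\Phi(\xi)=\xi+\sqrt{2\theta/N}$ for $\xi\leqslant0$. By the Taylor bound, each such step has ratio at least $1$ and satisfies $p(\Phi(\xi))\leqslant Nr^2$. The identity $\ell_2=N\ell_1^2/2$ gives $\Phi(1-\ell_1-\ell_2)=1-\ell_2$.

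By the intermediate value theorem, every $\xi\leqslant1-\ell_1-\ell_2$ has a preimage under $\Phi$. This preimage is smaller than $\xi$ by at least $\sqrt{\theta/N}$. Take successive preimages of $1-\ell_1-\ell_2$ until one is at most $-1$, and call it $\hat\xi$. We obtain a list
\begin{align}\label{list}
 \hat\xi<\Phi(\hat\xi)<\dots<1-\ell_1-\ell_2<1-\ell_2<1,\qquad\hat\xi\in[-2,-1].
\end{align}
All its gaps are at least $\sqrt{\theta/N}$, so there are at most $CN^{1+3q}$ of them. Every gap except the last is an exact CR step.

\emph{Step 3: the staircase.} Let $n\geqslant0$ be the largest integer with $M\triangleq M_0\gamma^n\leqslant\mu$. For $0\leqslant j\leqslant n+\lceil K/T\rceil$, set
\begin{align*}
 h=(T/K)^{1/3},\qquad N_j=\min\{M_0\gamma^j,M\},\qquad h_j=hN_j/M,\qquad\sigma=\tfrac18\sqrt{\eta_1}\,hM^{-3q}.
\end{align*}
Let $h_{-1}=0$, and let $p_j,\theta_j$ be the objects of Step 2 for $N=N_j$. The sequence $h_j$ is nondecreasing. Because $q\geqslant1/2$, the sequences $h_j^2\theta_j$ and $h_jN_j^{-3q}$ are nonincreasing for $j\geqslant0$.

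Leg $j$ of the staircase starts where leg $j-1$ ends, and leg $0$ starts at the origin. Its direction $d_j$ is $e_1$ for even $j$ and $e_2$ for odd $j$. It is parametrized by $\xi$, with arclength element $h_j\,d\xi$. For $j\leqslant n$, its nodes are given by the list \eqref{list} for $N=N_j$. These legs together have at most $CM^{1+3q}<M^\nu\leqslant T$ gaps, since $M\geqslant\bar N$.

For $j=n+m$ with $m\geqslant1$, we extend the list to the left by a \emph{flat part} with equal gaps $\sqrt{2\theta_n/(\gamma M)}$. We choose their number so that the staircase has exactly $mT$ gaps from the origin to the point $\hat\xi$ of this leg. By the preceding count, this number lies between $1$ and $T$.

We regard each corner as a point of the leg that starts there, and we omit the endpoint of the last leg. On leg $j+1$ we also mark the point at distance $h_j\ell_3$ from its start, where $\ell_3$ is computed from $N_j$. This point has parameter $\xi\leqslant0$. At each node or marked point of leg $j$, we prescribe
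\begin{align}\label{jets}
 \nabla F=-h_j^2p_j(\xi)\,d_j,\qquad\nabla^2F=-h_jp_j'(\xi)\,d_jd_j^\top+h_{j-1}(1-\chi(\xi))\,(I-d_jd_j^\top).
\end{align}
The value of $F$ is minus the arclength integral of the slopes $h_i^2p_i$ along the staircase from the origin.

We check the hypotheses of Lemma~\ref{whitney}. The gradients and Hessians in \eqref{jets} are bounded because $h_j\leqslant1$. Along the list \eqref{list} on leg $j$, the value falls by at most $3h_j^3$. Along a flat part it falls by at most
\[
 Th^3\theta_n\sqrt{2\theta_n/(\gamma M)}\leqslant Th^3M^{-\nu}\leqslant\gamma^\nu h^3 .
\]
Hence the total fall is at most $Ch^3(1+K/T)\leqslant2C$.

For neighboring points on one leg, the compatibility condition follows from the bounds on $p_j''$ and $\chi'$, together with $h_{j-1}\leqslant h_j$. The same would hold for the last gap of leg $j$ if we used the data of leg $j$ at $\xi=1$. Those data have gradient $0$ and Hessian $h_jd_jd_j^\top$. The data of leg $j+1$ at that corner have the same value and the same Hessian, and their gradient has norm
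\[
 h_{j+1}^2\theta_{j+1}\leqslant h_j^2\theta_j\leqslant(h_j\ell_2)^2 .
\]
The last gap has length $h_j\ell_2$, so the condition holds there too. Lemma~\ref{whitney} now provides $F$, and \eqref{form} defines a function $f$ with the required bounds.

\emph{Step 4: the run.} We show by induction that ARC visits the nodes in order by very successful steps, and that at each corner it first tries the marked point and rejects it. By \eqref{update} and the gap counts in Step 3, this pattern gives parameter $N_j$ along the list \eqref{list} on leg $j$ and in the rejected iteration that follows. It gives parameter $\gamma M$ in the accepted steps of the flat parts.

In every iteration below, $H_k$ is diagonal, $g_k$ is a negative multiple of the claimed step, and $B_ks_{k+1}=-g_k$. Thus the diagonal entry of $B_k$ along the step is positive. The other planar entry is positive by \eqref{jets}. The lower bounds on the step lengths give, for the relevant index $j$,
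\[
 \lambda_k\geqslant\tfrac12h_j\sqrt{N_j\theta_j}=\tfrac14\sqrt{\eta_1}\,h_jN_j^{-3q}\geqslant2\sigma,
\]
so the third entry $\lambda_k-\sigma$ is positive as well. By Lemma~\ref{opt}, the claimed step is the unique global minimizer.

For every gap except the last one of each leg, we use exact derivatives. Step 2 gives the claimed step and $\rho_k\geqslant1$; on a flat part, the same holds because the data are those of a linear function. Two iterations remain at the end of each leg $j$. To describe them, write $N=N_j$ and measure lengths, Hessians, gradients and values in units of $h_j$, $h_j$, $h_j^2$ and $h_j^3$. Both \eqref{step} and \eqref{lag} are invariant under this change of units.

(a) \emph{The step to the corner.} At $\xi=1-\ell_2$, the gradient is $-\ell_2d_j$, the curvature along $d_j$ is $1$, and the previous step has length $\ell_1$.
\begin{itemize}
\item If $q=1$, subtract $\frac12N\ell_2\,d_jd_j^\top$ from the Hessian. The error is $\ell_1/2$.
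\item If $q=1/2$, subtract $\frac12N\ell_2^2\,d_j$ from the gradient. The error is $\ell_1^2/2$.
\end{itemize}
In both cases $s_{k+1}=\ell_2d_j$ satisfies $B_ks_{k+1}=-g_k$. The true decrease is $\ell_2^2/2$. By \eqref{pred}, the predicted decrease is at most $\ell_2^2/2+N\ell_2^3/3$. Since $N\ell_2\leqslant2/N$, we get $\rho_k\geqslant\eta_2$ when $\bar N$ is large.

(b) \emph{The rejected step.} At the corner, the gradient is $-\theta'd_{j+1}$ with $0<\theta'\leqslant\theta_j$, the curvature along $d_{j+1}$ is $0$, and the previous step has length $\ell_2$.
\begin{itemize}
\item If $q=1$, subtract $(\frac12N\ell_3-\theta'/\ell_3)\,d_{j+1}d_{j+1}^\top$ from the Hessian. The error is at most $\frac12N\ell_3=\ell_2/2$.
\item If $q=1/2$, take $g_k=-\frac12N\ell_3^2\,d_{j+1}$. The error is at most $\frac12N\ell_3^2=\ell_2^2/2$.
\end{itemize}
In both cases $s_{k+1}=\ell_3d_{j+1}$ satisfies $B_ks_{k+1}=-g_k$, so the trial point is the marked point. The true decrease is $\theta'\ell_3\leqslant\eta_1N\ell_3^3/16$, and the predicted decrease is at least $N\ell_3^3/12$. Hence the step is rejected.

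This completes the induction. It covers at least $T\lceil K/T\rceil\geqslant K$ iterations, after which we use exact derivatives. Since $h^3=\mu^\nu/K$ and $M\leqslant\mu$, at every node and marked point we have
\begin{align*}
 \norm{\nabla f}\geqslant h^2\theta_n\geqslant\frac{\eta_1}{4}\,\frac{\mu^{1/3}}{K^{2/3}},\qquad-\lambda_{\min}(\nabla^2f)\geqslant\sigma\geqslant\frac{\sqrt{\eta_1}}{8}\,\frac{\mu^{2/3}}{K^{1/3}}.
\end{align*}
These are the claimed bounds.
\end{proof}

The example uses exact derivatives right after each rejection. Hence Theorem~\ref{lower} remains true however tightly the tolerance is reset after a rejected step.

We turn to Theorem~\ref{upper}, whose hypotheses are in force for the rest of this section. Let $c_0\triangleq2(L+\alpha+\beta)$ and
\begin{gather*}
 v_k\triangleq\lambda_kr_{k+1},\qquad u_k\triangleq r_{k+1}+M_k^{-q}r_k,\qquad w_k\triangleq M_ku_k^3,\\
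 E_k\triangleq(L+\beta)r_{k+1}^2+\alpha r_kr_{k+1}+\beta r_k^2.
\end{gather*}
The Taylor bound, Lemma~\ref{opt} and \eqref{lag} give
\begin{align}
 &f(y_{k+1})-f(x_k)\leqslant m_k(s_{k+1})+E_kr_{k+1},\label{F1}\\
 &\norm{\nabla f(y_{k+1})+\lambda_ks_{k+1}}\leqslant E_k,\qquad\norm{g_{k+1}+\lambda_ks_{k+1}}\leqslant E_k\ \text{ if $k$ is accepted},\label{F2}\\
 &\max\big\{\norm{\nabla^2f(y_{k+1})-H_k},\ \norm{H_{k+1}-H_k}\big\}\leqslant c_0(r_k+r_{k+1}).\label{F3}
\end{align}
By the definition of $q$ and since $M_k\geqslant M_0$, we have $E_k\lesssim M_ku_k^2$ and $r_k\lesssim M_ku_k$. Therefore
\begin{align}\label{measure}
 \norm{\nabla f(y_{k+1})}\lesssim M_ku_k^2=M_k^{1/3}w_k^{2/3},\qquad-\lambda_{\min}(\nabla^2f(y_{k+1}))\lesssim M_ku_k=M_k^{2/3}w_k^{1/3}.
\end{align}

Next define
\[
 \tau_k\triangleq r_k/r_{k+1},\qquad t_k\triangleq\big(1+\tau_k^{1/q}\big)/M_k,
\]
with $\tau_k=t_k=\infty$ if $r_{k+1}=0$. For $r_{k+1}>0$ we have $E_k\leqslant c_0t_kv_k$, and hence $1-\rho_k\leqslant6c_0t_k$ by \eqref{pred} and \eqref{F1}. Fix a constant $t_*$ with
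\[
 0<t_*<\min\Big\{\frac12,\ \frac1{M_0},\ \frac{1-\eta_2}{6c_0},\ \frac1{4c_0^2}\Big\}.
\]
Call iteration $k$ \emph{regular} if $t_k\leqslant t_*$, and \emph{irregular} otherwise. Regular iterations are very successful, and iteration $0$ is irregular.

The proof rests on three lemmas. The first controls all trial steps, including the rejected ones.

\begin{Lemma}\label{sum}
For all $k\geqslant0$ we have $r_{k+2}\lesssim u_k$. Moreover, $\sum_{k\geqslant0}w_k\lesssim1$.
\end{Lemma}

\begin{proof}[Proof of Lemma~\ref{sum}]
We first compare two subproblems. Let $s$ and $s'$ solve \eqref{step} with data $(g,H,M)$ and $(g',H',M')$, and define $r,\lambda,B$ and $r',\lambda'$ accordingly. We claim that
\begin{align}\label{compare}
 M\leqslant\gamma M'\ \text{ and }\ r'>2\gamma r\quad\Longrightarrow\quad\tfrac15M'r'^2\leqslant\norm{H-H'}r'+\norm{g-g'}.
\end{align}
Indeed, Lemma~\ref{opt} gives $B(s'-s)+(\lambda'-\lambda)s'=g-g'+(H-H')s'$. Here $B\succcurlyeq0$ and $\lambda'-\lambda\geqslant M'r'/4$. Since $r<r'/2$, the angle between $s'$ and $s'-s$ is at most $\pi/6$. Taking the inner product with $(s'-s)/\norm{s'-s}$ proves \eqref{compare}, because $\sqrt3/8>1/5$.

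If iteration $k$ is rejected, then $x_{k+1}=x_k$, and so
\begin{align}\label{same}
 \norm{H_{k+1}-H_k}\leqslant\alpha(r_k+r_{k+1}),\qquad\norm{g_{k+1}-g_k}\leqslant\beta(r_k^2+r_{k+1}^2).
\end{align}
By \eqref{compare}, either $r_{k+2}\leqslant2\gamma r_{k+1}$ or
\begin{align}\label{quad}
 M_{k+1}r_{k+2}^2\lesssim M_k(u_kr_{k+2}+u_k^2).
\end{align}
If iteration $k$ is accepted, then \eqref{F2} and \eqref{F3} give $\norm{g_{k+1}}\lesssim M_ku_k^2$ and $H_{k+1}\succcurlyeq-CM_ku_kI$. Then \eqref{quad} follows from $b_{k+1}\leqslant\norm{g_{k+1}}r_{k+2}$. As $M_{k+1}\geqslant M_k/\gamma$, we obtain $r_{k+2}\lesssim u_k$ in every case.

For the second statement, let $a_k=M_kr_{k+1}^3$ and $a_{-1}=M_0r_0^3$. Since $w_k\lesssim a_k+a_{k-1}$, it suffices to bound $\sum a_k$. By \eqref{pred}, the accepted iterations contribute at most $12\Delta/\eta_1$. Call a rejection \emph{long} if $r_k\leqslant2\gamma r_{k+1}$. Every other rejection satisfies $a_k\leqslant a_{k-1}/8$.

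A long rejection is irregular, so it has $M_k<(1+4\gamma^2)/t_*$. It also has $r_{k+1}\leqslant2\gamma r_{k+2}$. Otherwise, \eqref{compare} with $s'=s_{k+1}$ and $s=s_{k+2}$, together with \eqref{same}, would give
\[
 M_k/5\leqslant(1+4\gamma^2)(\alpha+\beta)<M_0/5,
\]
which is impossible. Thus a long rejection is followed by another long rejection or by an accepted iteration. Each rejection multiplies the parameter by $\gamma$, so an accepted iteration $j$ occurs within $C$ iterations, and $a_k\lesssim a_j$. Hence the long rejections contribute at most $C$ in total.

Altogether, $\sum_{k=0}^na_k\leqslant C+\frac18\sum_{k=-1}^na_k$ for every $n$, which completes the proof.
\end{proof}

The second lemma concerns a stretch of regular iterations. Roughly, either the gradient does not grow along the stretch, or the curvature along its last step is bounded by the cube root of the progress made in the stretch.

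\begin{Lemma}\label{stretch}
Let $j<k$ be irregular iterations with only regular iterations between them, and let $\omega\triangleq(\sum_{i=j}^kw_i)^{1/3}$. Then at least one of the following holds:
\begin{align*}
 \mathrm{(i)}\quad M_kr_k^2\lesssim M_ju_j^2,\qquad\qquad\mathrm{(ii)}\quad M_k^2r_k^4\lesssim(\omega+\lambda_k)\,b_k.
\end{align*}
\end{Lemma}

\begin{proof}[Proof of Lemma~\ref{stretch}]
We have $\gamma M_j\geqslant M_{j+1}\geqslant\dots\geqslant M_k$. If $k\leqslant j+2$, then (i) follows from Lemma~\ref{sum} and $r_{j+1}\leqslant u_j$. So assume that $J\triangleq\{j+2,\dots,k-1\}$ is nonempty. Then $\omega>0$, and $r_{i+1}\lesssim\omega$ for $j\leqslant i\leqslant k$. For $i\in J$ we measure curvature by
\[
 \kappa_i\triangleq\norm{g_i}/r_{i+1}-\lambda_i.
\]

\emph{Step 1: basic relations.} Let $j+2\leqslant i\leqslant k$. Iteration $i-1$ is regular, so \eqref{F2} gives $\norm{g_i+\lambda_{i-1}s_i}\leqslant c_0t_{i-1}v_{i-1}$, where $c_0t_{i-1}<1/6$. Since $\norm{\lambda_{i-1}s_i}=v_{i-1}$, the sine of the angle between $-g_i$ and $s_i$ is at most $c_0t_{i-1}$. Thus
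\begin{align}\label{align}
 \tfrac12v_{i-1}\leqslant\norm{g_i}\leqslant2v_{i-1},\qquad(s_i^\top g_i)^2\geqslant(1-c_0^2t_{i-1}^2)\,r_i^2\norm{g_i}^2.
\end{align}
The first relation implies
\begin{align}\label{ratio}
 \tfrac12\tau_i^2\lambda_i\leqslant\kappa_i+\lambda_i\leqslant2\gamma\tau_i^2\lambda_i\qquad(i\in J).
\end{align}

Now suppose that $i-1\in J$. The Cauchy--Schwarz inequality for $B_i\succcurlyeq0$ gives $(s_i^\top g_i)^2\leqslant(s_i^\top B_is_i)\,b_i$. The bound $b_{i-1}\leqslant\norm{g_{i-1}}r_i$ says that $s_i^\top H_{i-1}s_i\leqslant\kappa_{i-1}r_i^2$. We combine these two facts with \eqref{F3}, \eqref{align} and $(1-c_0^2t_{i-1}^2)^{-1}\leqslant1+t_{i-1}/2$ to obtain
\begin{align}\label{CS}
 \norm{g_i}^2\leqslant\big(1+\tfrac12t_{i-1}\big)\big(\kappa_{i-1}+\lambda_i+c_0(r_{i-1}+r_i)\big)\,b_i .
\end{align}
The middle factor is nonnegative, since it bounds $s_i^\top B_is_i/r_i^2$ from above. By \eqref{align} and \eqref{CS} with $i=k$, statement (ii) holds as soon as $\kappa_{k-1}\leqslant C\omega$.

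\emph{Step 2: curvature grows at most in proportion to the distance traveled.} We claim that, if $i-1,i\in J$ and $\kappa_i>0$, then
\begin{align}\label{onestep}
 (1-t_i)\kappa_i\leqslant(1-t_{i-1})\kappa_{i-1}+C(r_{i-1}+r_i+r_{i+1}).
\end{align}
Inserting $b_i\leqslant\norm{g_i}r_{i+1}$ into \eqref{CS} gives
\begin{align}\label{raw}
 \kappa_i\leqslant\kappa_{i-1}+\tfrac12t_{i-1}(\kappa_{i-1}+\lambda_i)+2c_0(r_{i-1}+r_i).
\end{align}

If $\tau_{i-1}\leqslant48\gamma$, then $t_{i-1}\lesssim1/M_{i-1}$, and $|\kappa_{i-1}|\lesssim\lambda_{i-1}$ by \eqref{ratio}. So $t_{i-1}(|\kappa_{i-1}|+\lambda_i)\lesssim r_i+r_{i+1}$, and \eqref{raw} implies \eqref{onestep}.

If $\tau_{i-1}>48\gamma$, then $\kappa_{i-1}\geqslant\frac14\tau_{i-1}^2\lambda_{i-1}$ by \eqref{ratio}. When $\kappa_i\leqslant\kappa_{i-1}/2$, the claim follows from $t_{i-1}\leqslant1/2$. Otherwise, \eqref{ratio} and $\tau_i\lambda_i\leqslant\lambda_{i-1}$ give
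\[
 \tfrac18\tau_{i-1}^2\lambda_{i-1}\leqslant\kappa_i\leqslant2\gamma\tau_i^2\lambda_i\leqslant2\gamma\tau_i\lambda_{i-1}.
\]
Hence $\tau_i\geqslant3\tau_{i-1}$, which implies $t_i\geqslant2t_{i-1}$ and $\lambda_i\leqslant\lambda_{i-1}\leqslant\kappa_{i-1}$. Then \eqref{raw} gives $\kappa_i\leqslant(1+t_{i-1})\kappa_{i-1}+2c_0(r_{i-1}+r_i)$. The claim follows because $(1-2t)(1+t)\leqslant1-t$.

\emph{Step 3: high curvature lasts only for a short distance.} Call $i\in J$ \emph{stiff} if $\kappa_i\geqslant\omega+2c_0r_{i+1}$, and let $V_i\triangleq v_i+c_0(r_i^2+2r_{i+1}^2)$. By \eqref{F2}, every $i\in J$ satisfies
\[
 \kappa_ir_{i+1}=\norm{g_i}-v_i\leqslant v_{i-1}-v_i+c_0(r_{i-1}^2+r_i^2).
\]
Therefore
\begin{align}\label{V}
 V_{i-1}-V_i\geqslant(\kappa_i-2c_0r_{i+1})r_{i+1}\geqslant\omega r_{i+1}\qquad\text{for stiff }i.
\end{align}
If every $i\in J$ is stiff, then $M_kr_k^2\leqslant2V_{k-1}\leqslant2V_{j+1}\lesssim M_ju_j^2$ by Lemma~\ref{sum}. This is (i).

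Otherwise, let $l$ be the last index in $J$ that is not stiff, so that $\kappa_l\leqslant C\omega$. Let $D=\sum_{i=l+1}^{k-1}r_{i+1}$. By \eqref{V}, we have $V_{i-1}\geqslant\omega\sum_{n=i}^{k-1}r_{n+1}$ for $l<i<k$. Multiplying by $r_{i+1}$, summing, and using Young's inequality, we get
\[
 \tfrac12\omega D^2\leqslant\sum_{i=l+1}^{k-1}V_{i-1}r_{i+1}\lesssim\sum_{i=l+1}^{k-1}(w_{i-2}+w_{i-1}+w_i)\lesssim\omega^3 .
\]
Thus $D\lesssim\omega$. Summing \eqref{onestep} over $l<i<k$ now gives
\[
 (1-t_{k-1})\kappa_{k-1}\leqslant(1-t_l)\kappa_l+C(r_l+r_{l+1}+D)\leqslant C\omega.
\]
By Step 1, this proves (ii).
\end{proof}

The third lemma shows that iterations with a poor ratio remain summable after multiplication by $M_k^\nu$. It takes the place of the uniform bound on $M_k$ in the classical analysis.

\begin{Lemma}\label{key}
We have $\displaystyle\sum_{k:\ \rho_k<\eta_2}M_k^\nu w_k\lesssim1$.
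\end{Lemma}

\begin{proof}[Proof of Lemma~\ref{key}]
For irregular $k$, let $\psi_k\triangleq M_k^{1+2q}u_k$, so that $M_k^\nu w_k=(M_k^q\psi_k)^3$. For irregular $k>0$, let $j$ be the preceding irregular iteration, and let $\omega_k$ be the quantity $\omega$ of Lemma~\ref{stretch}. Lemma~\ref{sum} gives $\sum_k\omega_k^3\leqslant2\sum_iw_i\lesssim1$. We show that
\begin{align}\label{rec}
 \psi_k^3\leqslant\tfrac12\psi_j^3+C\omega_k^3,\qquad\text{and}\qquad M_k^\nu w_k\lesssim\psi_j^3+\omega_k^3\ \text{ if }\rho_k<\eta_2.
\end{align}

Let $\bar M\geqslant2/t_*$ be a large constant. If $M_k<\bar M$, both statements hold because $w_k\leqslant\omega_k^3$. So let $M\triangleq M_k\geqslant\bar M$ and $r\triangleq r_k$. The constants in the following estimates do not depend on $\bar M$. Irregularity gives $r_{k+1}\lesssim M^{-q}r$, and hence
\[
 u_k\asymp M^{-q}r,\qquad\psi_k\asymp M^{1+q}r,\qquad\lambda_k\lesssim M^{-2q}\psi_k.
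\]
We may assume $r>0$, since otherwise $\psi_k=0$.

In case (i) of Lemma~\ref{stretch}, the bound $M\leqslant\gamma M_j$ gives
\[
 M^q\psi_k\asymp M^{1/2+2q}(Mr^2)^{1/2}\lesssim M_j^{1+2q}u_j=\psi_j .
\]
This implies both statements when $\bar M$ is large.

Statement (i) always holds when $k=j+1$. In the remaining case, therefore, (ii) holds and iteration $k-1$ is regular. Then $\norm{g_k}\lesssim Mr^2$ by \eqref{F2}, so $b_k\leqslant\norm{g_k}r_{k+1}\lesssim M^{1-q}r^3$. Now (ii) gives $\psi_k\lesssim\omega_k+\lambda_k$. When $\bar M$ is large, the term $\lambda_k$ is absorbed by the left side. We obtain $\psi_k\lesssim\omega_k$ and $\lambda_k\lesssim\omega_k$.

If in addition $\rho_k<\eta_2$, then \eqref{pred} and \eqref{F1} give the stronger bound
\[
 b_k\leqslant\frac{2E_kr_{k+1}}{1-\eta_2}\lesssim w_k\asymp M^{1-3q}r^3.
\]
With this bound, (ii) gives $M^{1+3q}r\lesssim\omega_k$, and so $M^q\psi_k\lesssim\omega_k$. This proves \eqref{rec}.

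Sum the first statement in \eqref{rec} over the irregular iterations $0<k\leqslant n$, use $\psi_0^3\lesssim w_0\lesssim1$, and let $n\to\infty$. This gives $\sum_k\psi_k^3\lesssim1$. Every iteration with $\rho_k<\eta_2$ is irregular, so summing the second statement completes the proof.
\end{proof}

It remains to count the iterations.

\begin{proof}[Proof of Theorem~\ref{upper}]
Let $\hat M=M_0\mu$ and
\[
 \zeta\triangleq\min_{0\leqslant k<K}\ w_k\max\{1,M_k/\hat M\}^2 .
\]
At a minimizing index $k$, \eqref{measure} gives
\[
 \norm{\nabla f(y_{k+1})}\lesssim\hat M^{1/3}\zeta^{2/3},\qquad-\lambda_{\min}(\nabla^2f(y_{k+1}))\lesssim\hat M^{2/3}\zeta^{1/3}.
\]
So it suffices to prove $K\lesssim1/\zeta$ when $\zeta>0$. We count only iterations $k<K$.

Each iteration with $M_k\leqslant\hat M$ has $w_k\geqslant\zeta$. By Lemma~\ref{sum}, there are at most $C/\zeta$ of them.

Let $U$ be the number of iterations with $\rho_k<\eta_2$ and $M_k>\hat M/\gamma$. Since $\nu\geqslant2$, each of them has $M_k^\nu w_k\geqslant(\hat M/\gamma)^\nu\zeta\geqslant cT\zeta$. By Lemma~\ref{key}, $U\lesssim1/(T\zeta)$.

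The remaining iterations are very successful and have $M_k>\hat M$. Consider a maximal block of consecutive iterations with $M_k>\hat M$. Since $M_0\leqslant\hat M$, the block is immediately preceded by a rejection that is counted in $U$. Let $n$ count this rejection together with those inside the block. The parameter always lies in $\{M_0,M_0\gamma,M_0\gamma^2,\dots\}$, so every decrease inside the block divides it by exactly $\gamma$. Any $nT$ very successful iterations of the block cause $n$ decreases, which end the block. Hence all blocks together contain at most $TU$ very successful iterations.

Adding the three counts gives $K\leqslant C/\zeta+(1+T)U\lesssim1/\zeta$.
\end{proof}

\section{Conclusion}
Bounding the derivative errors by the previous step is harmless for CR with a suitable fixed parameter, but it interacts with the ratio test. Worst-case errors can force rejections at arbitrarily large values of the parameter, and the resulting loss depends on how quickly the parameter is decreased again. For the rule \eqref{update}, with exact function values, exact subproblem solutions and $M_0\geqslant25\gamma^2(\alpha+\beta)$, the best trial point has the sharp rates of Table~\ref{table}. In this setting, the guarantee of \citet{Wang2018} extends to an unknown Lipschitz constant for every fixed finite period, and it fails for plain backtracking.

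\begin{thebibliography}{}

\bibitem[Bellavia et~al., 2018]{BGM2018}
Bellavia, S., Gurioli, G., and Morini, B. (2018).
\newblock Adaptive cubic regularization methods with dynamic inexact Hessian information and applications to finite-sum minimization.
\newblock {\em arXiv:1808.06239}.

\bibitem[Cartis et~al., 2010]{CGT2010}
Cartis, C., Gould, N. I.~M., and Toint, P.~L. (2010).
\newblock On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems.
\newblock {\em SIAM Journal on Optimization}, 20(6):2833--2852.

\bibitem[Cartis et~al., 2011a]{CGT2011a}
Cartis, C., Gould, N. I.~M., and Toint, P.~L. (2011a).
\newblock Adaptive cubic regularisation methods for unconstrained optimization. Part I: Motivation, convergence and numerical results.
\newblock {\em Mathematical Programming}, 127(2):245--295.

\bibitem[Cartis et~al., 2011b]{CGT2011b}
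Cartis, C., Gould, N. I.~M., and Toint, P.~L. (2011b).
\newblock Adaptive cubic regularisation methods for unconstrained optimization. Part II: Worst-case function- and derivative-evaluation complexity.
\newblock {\em Mathematical Programming}, 130(2):295--319.

\bibitem[Cartis et~al., 2025]{CJW2025}
Cartis, C., Jerad, S., and Welzel, K. (2025).
\newblock On global rates for regularization methods based on secant derivative approximations.
\newblock {\em arXiv:2509.07580}.

\bibitem[Gratton et~al., 2025]{GJT2025}
Gratton, S., Jerad, S., and Toint, P.~L. (2025).
\newblock A stochastic objective-function-free adaptive regularization method with optimal complexity.
\newblock {\em arXiv:2407.08018}.

\bibitem[Kohler and Lucchi, 2017]{KL2017}
Kohler, J.~M. and Lucchi, A. (2017).
\newblock Sub-sampled cubic regularization for non-convex optimization.
\newblock In {\em Proc. 34th International Conference on Machine Learning (ICML)}, pages 1895--1904.

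\bibitem[Nesterov and Polyak, 2006]{NP2006}
Nesterov, Y. and Polyak, B.~T. (2006).
\newblock Cubic regularization of Newton method and its global performance.
\newblock {\em Mathematical Programming}, 108(1):177--205.

\bibitem[Stein, 1970]{Stein1970}
Stein, E.~M. (1970).
\newblock {\em Singular Integrals and Differentiability Properties of Functions}.
\newblock Princeton University Press.

\bibitem[Wang et~al., 2018]{Wang2018}
Wang, Z., Zhou, Y., Liang, Y., and Lan, G. (2018).
\newblock A note on inexact condition for cubic regularized Newton's method.
\newblock {\em arXiv:1808.07384}.

\bibitem[Xu et~al., 2017]{Xu2017}
Xu, P., Roosta, F., and Mahoney, M.~W. (2017).
\newblock Newton-type methods for non-convex optimization under inexact Hessian information.
\newblock {\em arXiv:1708.07164}.

\end{thebibliography}

\end{document}
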